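# Tracking the best expert by discounting alone under Kullback-Leibler game

Claude

*Autonomous unpublished manuscript*

**Abstract**

Discounting old losses has been proposed as an alternative to Fixed Share for tracking the best expert. We study when this works if the discount factors may depend arbitrarily on past data, in a game of known length $T$.

With random factors and data fixed in advance, discounting is enough. Any algorithm with regret $R$ against experts with losses in $[0,\Lambda]$ can be restarted at random moments so that, with high probability, its regret on every interval is $O((R+\Lambda)\ln T)$. Only one copy of the algorithm is run, and neither mixability nor convexity is needed. For $N$ experts with bounded Kullback-Leibler losses this gives regret $O(m\ln N\ln T)$ against $m$ switches. This order is optimal for a single discounted Bayesian mixture when $m$ and $\ln N$ are at most a small power of $T$.

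With deterministic factors, discounting fails. On a pool of $3^{k+1}$ logistic experts, any convex combination of $k$ discounted mixtures can be forced to suffer regret $m(T/m)^{1/(k+1)}$, up to a logarithmic factor, and this exponent is exact. For logistic regression with a Gaussian prior in dimension above $k$, the exponent is at least $1/(2k+1)$.

Finally, for bounded mixable losses and data fixed in advance, we obtain expected regret $O((R+\ln T)\ln T/\varepsilon)$ on each interval while running only $1+\varepsilon$ copies of the algorithm on average.

Keywords: online learning, tracking the best expert, discounting, adaptive regret, lower bounds, Kullback-Leibler game

## 1. Introduction

In competitive prediction a learner is compared with a pool of experts, and no stochastic assumptions are made about the data. When the best expert changes with time, the learner has to forget. Fixed Share [1] does this by returning a small part of the weight to the prior on every trial. For $N$ experts and a mixable loss, its regret against any sequence of experts with $m\ge1$ switches is $O(m(\ln N+\ln T))$.

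The other common way to forget is to multiply old losses by discount factors [2, 3]. Dzhamtyrova and Kalnishkan [4] apply the Aggregating Algorithm with Discounting (AAD) to multinomial logistic regression and present it as an alternative to Fixed Share. Discounting has a structural advantage. It keeps the weights log-concave, whereas Fixed Share turns them into a mixture with a growing number of components. However, the guarantee in [4] concerns discounted loss, with factors supplied by an external accountant. It does not say whether any choice of factors gives a tracking bound comparable to that of Fixed Share. The same question applies to the variable forgetting factors long used in adaptive control [5].

Discounted algorithms for linear and logistic regression have dynamic regret bounds with a leading term of order $\sqrt{TP}$, where $P$ measures the variation of the comparator [6, 7]. These bounds are polynomial in $T$ even for one switch. In the opposite direction, algorithms that track well also have small discounted regret [8, 9]. Restarts triggered by statistical tests are known to work under stochastic assumptions [10, 11].

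For arbitrary data, the standard reductions run about $\ln T$ restarted copies of an algorithm and merge their predictions [12, 13, 14]. For mixable losses, regret $R$ becomes $O((R+\ln T)\ln T)$ on every interval. Without mixability, merging adds a term of the order of the square root of the interval length. Lu and Hazan [15] reduce the number of copies to order $\ln\ln T$, at the price of regret growing as a small power of the interval length.

We show that the power of discounting depends on whether the accountant may toss coins. Theorem 1 gives a randomised accountant under which a single copy of any algorithm has regret $O((R+\Lambda)\ln T)$ on all intervals. It requires data fixed in advance and expert losses in $[0,\Lambda]$. In particular, the algorithm of [4], with no change other than the choice of factors, tracks logistic experts of bounded norm with regret $O(m\ln^2T)$. Theorem 2 shows that the product $R\ln T$ cannot be improved in general.

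Theorem 3 shows that every deterministic accountant incurs polynomial regret, even with several discounted mixtures at its disposal. For logistic regression in dimension about $\ln T$, polylogarithmic regret then needs order $\ln T/\ln\ln T$ mixtures. Thus the number of copies in [12, 13] is nearly necessary for deterministic schemes of this kind, however cleverly the restarts are chosen.

The accountant of Theorem 1 solves many offline problems, so that theorem does not save computation. Theorem 4 does. For bounded mixable losses and data fixed in advance, it attains the bound of the standard reductions in expectation with a constant expected number of copies.

Some ingredients have precedents. Our statistic is the usual generalised likelihood ratio for a change point, as in [10]. Probabilities that grow geometrically with a threshold are familiar from randomised rent-or-buy algorithms [16]. The random scheduling of copies in Theorem 4 follows an idea from non-stationary stochastic bandits [17, 18]. Inertia built from old data is used against particular bandit algorithms in [19]. The main new step is to pay for unnecessary restarts out of the negative regret earned by other restarts.

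## 2. Framework

A game consists of an outcome space $\Omega$, a decision space $\Gamma$ and a loss function $\lambda(y,\gamma)$. In the Kullback-Leibler game both spaces are the simplex of distributions on $d$ classes, and
$$\lambda(y,\gamma)=\sum_{i=1}^d y^{(i)}\ln\frac{y^{(i)}}{\gamma^{(i)}}.$$
There are $T\ge2$ trials, and $T$ is known. On trial $t$ an expert $\theta\in\Theta$ predicts $\xi_t(\theta)$. A logistic expert $\theta=(\theta_1,\dots,\theta_{d-1})\in\mathbb R^{n(d-1)}$ predicts the distribution proportional to $(e^{\theta_1'x_t},\dots,e^{\theta_{d-1}'x_t},1)$, where $x_t\in\mathbb R^n$ is the signal.

Given a prior $P_0$ and discount factors $\alpha_t$, AAD in the Kullback-Leibler game predicts
$$\gamma_t=\int\xi_t(\theta)\,q_t(d\theta),\qquad q_t(d\theta)\propto\exp\Big(-\sum_{s<t}w_{s,t}\,\lambda(y_s,\xi_s(\theta))\Big)P_0(d\theta),\tag{1}$$
where $w_{s,t}=\alpha_s\cdots\alpha_{t-1}$ is the *weight* of trial $s$ at time $t$. We allow $\alpha_t\in[0,1]$, adding to the range in [4] the endpoint $0$, which is a restart. A copy of (1) with its own factors is called a *track*.

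**Protocol 1.**

```
for t = 1, ..., T
    Accountant announces a factor α_{t-1} in [0,1] for each of k tracks
    Nature announces x_t
    Each track outputs its prediction (1)
    Learner outputs γ_t in the convex hull of these k predictions
    Nature announces y_t
end for
```

The accountant and the learner cooperate, and they may use the whole past. For $k=1$ the learner has no choice and is exactly AAD. We say that the data are *fixed in advance* if the signals, outcomes and experts' predictions do not depend on the random choices of the accountant and the learner.

Performance is measured without discounting, against a set $\Theta_0\subseteq\Theta$. For an interval $I$ of trials, let $L(I)$ and $L^\theta(I)$ be the total losses of the learner and of expert $\theta$. Put
$$C(I)=\inf_{\theta\in\Theta_0}L^\theta(I),\qquad \operatorname{Reg}(I)=L(I)-C(I),$$
with $C(\emptyset)=0$. For adjacent intervals,
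$$C(I_1)+C(I_2)\le C(I_1\cup I_2).\tag{2}$$
The *tracking regret* $\operatorname{Reg}_m$ is the learner's total loss minus the infimum of the losses of sequences $\theta_1,\dots,\theta_T\in\Theta_0$ with at most $m$ switches. If $\operatorname{Reg}(I)\le\rho$ for all $I$, where $\rho\ge0$, then $\operatorname{Reg}_m\le(m+1)\rho$.

Our upper bounds apply to a deterministic *base algorithm* that can be started afresh on any trial. We use two conditions.

**(A)** For all $s\le t\le T$, the base algorithm started on trial $s$ suffers loss at most $C([s,t])+R$ on $[s,t]$, where $R>0$.

**(B)** The losses of the experts in $\Theta_0$ on each trial lie in $[0,\Lambda]$.

## 3. Theoretical Bounds

**Theorem 1.** *Consider any game, and let $J=\lceil\log_2T\rceil$. There is a randomised rule for restarting a single copy of the base algorithm, using only $T$, $R$, $\Lambda$ and past losses, with the following property. For all data fixed in advance that satisfy (A) and (B), and every $\delta\in(0,1)$, with probability at least $1-\delta$ all intervals $V$ satisfy*
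$$\operatorname{Reg}(V)\le(60J+7)R+2(J+1)\Lambda+21R\ln\frac{3T^2}{\delta}.\tag{3}$$
*The right-hand side with $\delta=1$ is an upper bound on $\mathbf E\max_V\operatorname{Reg}(V)$.*

**Corollary 1.** *Let $k=1$ in Protocol 1. In each of the two cases below there is a randomised accountant such that, for all data fixed in advance, with probability at least $1-\delta$,*
$$\operatorname{Reg}_m=O\big((m+1)(R+\Lambda)\ln(T/\delta)\big)\quad\text{for all }m.$$

*(i) The prior is uniform on $N\ge2$ experts satisfying (B), and $R=\ln N$.*

*(ii) The experts are logistic, $P_0(d\theta)\propto e^{-a\|\theta\|^2}d\theta$, $\|x_t\|\le1$, $\Theta_0=\{\theta:\|\theta\|\le D\}$, and*
$$R=aD^2+\frac{n(d-1)}2\ln\Big(1+\frac{(d-1)T}{8a}\Big),\qquad\Lambda=\ln d+2D.$$

If predictions may be averaged, the coins can be removed.

**Corollary 2.** *Let $\Gamma$ be a convex subset of a Euclidean space and let $\lambda$ be convex in $\gamma$. There is a deterministic strategy, which averages many restarted copies, with $\operatorname{Reg}(V)=O((R+\Lambda)\ln T)$ for all $V$ and all data satisfying (A) and (B).*

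The lower bounds use logistic experts with $d=2$. The signals lie in $\{0,e_1,\dots,e_n\}$, where the $e_i$ are the standard basis vectors. We consider the Gaussian prior above and the *ternary prior*, which is uniform on $\{-1,0,1\}^n$. On these signals the ternary pool satisfies (A) and (B) with $R=n\ln3$ and $\Lambda=2$. The next theorem therefore matches Corollary 1(i) up to a constant factor.

**Theorem 2.** *There are absolute constants $c>0$ and $T_0$ with the following property. Let $T\ge T_0$, $81\le n\le T^{1/10}$ and $2\le m\le T^{1/10}$. Take $k=1$, the ternary prior and $\Theta_0=\{-1,0,1\}^n$. For every randomised accountant there are data, fixed in advance, on which*
$$\mathbf E\operatorname{Reg}_m\ge c\,mn\ln T.$$

**Theorem 3.** *Let $n\ge k+1$, $m\ge1$, and let $\Theta_0$ contain $0,e_1,\dots,e_n$. For the ternary prior put $\kappa=k+1$ and $c_0=1$. For the Gaussian prior put $\kappa=2k+1$ and $c_0=1/(8a)$. Nature, observing the discount factors, can ensure against every accountant and learner in Protocol 1 that*
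$$\operatorname{Reg}_m\ge\frac m8\left\lfloor\frac1{\lceil2\log_2T\rceil}\Big(\frac T{120m}\Big)^{1/\kappa}\right\rfloor-c_0.\tag{4}$$
*If the factors are deterministic functions of past data, these data can be fixed in advance.*

Periodic restarts of the kind used in [12, 13] give a complementary upper bound.

**Proposition 1.** *Suppose that undiscounted AAD satisfies (A) and that (B) holds. Given $1\le m\le T$, let $b=\lceil(T/m)^{1/(k+1)}\rceil$. There are a deterministic accountant and learner in Protocol 1 with*
$$\operatorname{Reg}_m\le(kmb+1)(R+\ln(kT))+mb\Lambda+1.$$

So the exponent $1/(k+1)$ for the ternary pool is exact. For one track and one switch, the best deterministic accountant has regret $\sqrt T$ up to logarithmic factors, while a randomised one has regret $O(\ln T)$.

Now take either prior, with $a$ fixed, $n=\lceil\ln T\rceil$, $m=1$ and $\Theta_0=\{0,e_1,\dots,e_n\}$. Theorem 3 and Proposition 1 show that order $\ln T/\ln\ln T$ deterministic tracks are necessary and sufficient for regret polylogarithmic in $T$.

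**Theorem 4.** *Consider an $\eta$-mixable game with non-negative losses. Suppose that (A) holds and that the base algorithm loses at most $\Lambda'$ on each trial. For every $\varepsilon\in(0,1]$ there is a randomised strategy that runs at most $1+\varepsilon$ copies of the base algorithm in expectation on each trial and uses only their predictions and losses. For all data fixed in advance and every interval $V$, it satisfies*
$$\mathbf E\operatorname{Reg}(V)\le\frac{6\log_2(2T)}{\varepsilon}\Big(2R+\Lambda'+\frac{\ln(2T)}\eta\Big).\tag{5}$$
*Consequently $\mathbf E\operatorname{Reg}_m$ is at most $m+1$ times this bound.*

In the Kullback-Leibler game the bound on the base algorithm's loss is easy to arrange. Mixing its predictions with the uniform distribution, taken with weight $1/T$, gives $\Lambda'=\ln(dT)$ and increases $R$ by at most $2$.

## 4. Aggregating Algorithm with Discounting

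We use the following known guarantee for the Aggregating Algorithm (AA).

**Lemma 1** ([20]; see also Lemmas 1–3 in [4]). *In an $\eta$-mixable game, the loss of AA with prior $P_0$ on the first $t$ trials is at most*
$$-\frac1\eta\ln\int e^{-\eta L^\theta([1,t])}P_0(d\theta).$$
*The Kullback-Leibler game is $1$-mixable, and there AA is the mixture (1) with all factors equal to $1$.*

For the uniform prior on $N$ experts this gives (A) with $R=\ln N$. For the Gaussian prior, (A) with the value of $R$ in Corollary 1(ii) is inequality (10) of [4].

For the lower bounds we need to know how far a track moves in one coordinate. When $d=2$ we identify a distribution with the probability of the first class. Expert $\theta$ then predicts $\sigma(\theta'x)$, where $\sigma(z)=1/(1+e^{-z})$. Call a trial *neutral* if its outcome is $1/2$, and a *probe* if its outcome is $1$.

Expert $0$ loses nothing on a neutral trial and $\ln2$ on a probe. On a probe with signal $e_j$, an expert whose $j$-th coordinate is $1$ does better than expert $0$ by $\ln(2\sigma(1))>0.37$. A prediction $\gamma$ does better than expert $0$ on a probe by
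$$\ln(2\gamma)\le2\gamma-1.\tag{6}$$

**Lemma 2.** *Let all signals lie in $\{0,e_1,\dots,e_n\}$. Suppose that the past trials with signal $e_j$ are neutral trials of total weight $\nu$ and probes of total weight $\beta$. Let $\gamma$ be the track's prediction on signal $e_j$, and put $\Delta=2\gamma-1$.*

*(i) For the ternary prior, $\Delta\le\beta$ if $\beta\le1$, and $\Delta\le e^{-\nu/15}$ if $\beta\le\nu/10$.*

*(ii) For the Gaussian prior, $\Delta\le\beta/(\nu+8a)$.*

**Proof.** Both priors are products, and each trial involves at most one coordinate. Under $q_t$, the $j$-th coordinate $z$ therefore has density proportional to
$$e^{\beta z/2}\cosh(z/2)^{-(\nu+\beta)}$$
with respect to its prior. Also $\Delta=\mathbf E\tanh(z/2)$.

In case (i) the point $z=0$ has unnormalised weight $1$, so
$$\Delta\le2\tanh(1/2)\sinh(\beta/2)\cosh(1/2)^{-\nu}\le\sinh(\beta/2)\,e^{-0.12\nu}.$$
Both claims follow.

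In case (ii), the derivative of the Lebesgue density of $z$ integrates to zero, which gives $(\nu+\beta)\Delta+4a\,\mathbf Ez=\beta$. This density is at least as large at $z>0$ as at $-z$. Hence $\Delta\ge0$ and $\mathbf E[z-2\tanh(z/2)]\ge0$, so $(\nu+\beta+8a)\Delta\le\beta$. □

In both lower bounds, the trials with signal $e_j$ that include probes come in groups. Each group begins with $M$ neutral trials and contains at most $H$ probes. The weight $w_{s,t}$ is non-decreasing in $s$. So the probes of an earlier group weigh at most $H/M$ times as much as the first $M$ trials of the next group. At every probe, and for every choice of factors, it follows that
$$\beta\le H+\frac HM\,\nu.\tag{7}$$

## 5. Strategy of the Accountant

A restart may cost $R$, and it pays off only if the change that provoked it continues. Nature defeats a deterministic rule by stopping the change as soon as the rule reacts. We therefore use a ladder of thresholds and react to each with twice the probability of the one below. Every crossing of a threshold will certify that reacting to the previous threshold was profitable.

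For an interval $I$ define
$$G(I)=\max\big\{C(I)-C(I_1)-C(I_2)\big\},$$
where the maximum is over all splits of $I$ into an initial part $I_1$ and a final part $I_2$, possibly empty. Then $G\ge0$, and $G=0$ on single trials. By (B), appending a trial to an interval increases $C$ by an amount in $[0,\Lambda]$. It therefore increases $G$ by at most $\Lambda$.

Put $K=30R+\Lambda$. We construct nested partitions of $[1,T]$ into *blocks* of levels $0,1,\dots,J$. A block of level $j$ ends on the first trial on which one of three things happens: its value of $G$ reaches $jK$, its parent block of level $j+1$ ends, or the game ends. The next block of level $j$ starts on the following trial. Blocks of level $J$ are called *top* blocks. Blocks of different levels are treated as different even if they coincide as sets.

A block $B$ of level $j$ is *complete* if $G(B)\ge jK$. Blocks of level $0$ are single trials and are complete. Among the children of a block only the last can be incomplete, and the same holds among the top blocks. Every initial part $I$ of a block of level $j$, including the whole block, satisfies
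$$G(I)\le jK+\Lambda.\tag{8}$$
The blocks depend only on the data.

Put $p_j=2^{j-J}$. When a block of level $j<J$ starts, it receives an independent coin that shows heads with probability $p_j$. The block is *selected* if its coin shows heads and no ancestor's coin does. Selected blocks are disjoint. An *epoch* is the set of trials between consecutive restarts.

**Algorithm 1**

```
open a block of each level 0, ..., J and toss the coins
start the base algorithm
for t = 1, ..., T
    output the prediction of the base algorithm; read y_t
    find the highest level j whose current block B has G(B) ≥ jK
    close the current blocks of levels 0, ..., j
    open new blocks of these levels and toss their coins
    restart the base algorithm if
        (a) a top or selected block has just been closed,
            or a selected block has just been opened; or
        (b) the current epoch E satisfies L(E) ≤ C(E)
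end for
```

For AAD, the accountant announces $\alpha_t=0$ at a restart and $\alpha_t=1$ otherwise. On trial $t$ it needs at most $t$ new values $C([s,t])$. For logistic experts in a ball, each is the value of a convex minimisation problem.

## 6. Proof of Upper Bounds

For $\theta\in\Theta_0$, write $g_B=L^\theta(B)-C(B)\ge0$ for the excess loss of $\theta$ on a block $B$.

**Lemma 3.** *If $B$ is a complete block of level $j\ge1$, then for every $\theta\in\Theta_0$ its children $B'$ satisfy $\sum_{B'}g_{B'}\ge30R$.*

**Proof.** Choose a split $B=I_1\cup I_2$ with $C(I_1)+C(I_2)\le C(B)-jK$. At most one child $B'$ meets both parts. By (8), this child satisfies
$$C(B')\le C(B'\cap I_1)+C(B'\cap I_2)+(j-1)K+\Lambda.$$
Applying (2) inside $I_1$ and inside $I_2$ gives
$$\sum_{B'}C(B')\le C(I_1)+C(I_2)+(j-1)K+\Lambda\le C(B)-30R.$$
It remains to use $C(B)\le L^\theta(B)=\sum_{B'}L^\theta(B')$. □

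Fix an interval $V=[u,v]$ and an expert $\theta\in\Theta_0$ with $L^\theta(V)\le C(V)+R$. Let $\mathcal S$ be the set of selected blocks contained in $V$, and let $\mathcal T$ be the set of top blocks contained in $V$. The balance of restart costs and gains is
$$X_V=2R\,(|\mathcal S|+|\mathcal T|)-\sum_{B\in\mathcal S}g_B.$$

**Lemma 4.** *For every outcome of the coins, $\operatorname{Reg}(V)\le X_V+7R+2(JK+\Lambda)$.*

**Proof.** Let $E_1,\dots,E_q$ be the non-empty intersections of the epochs with $V$, in order. For $i\ge2$ the set $E_i$ begins with a restart, so (A) gives $L(E_i)\le C(E_i)+R$. If $1<i<q$ and the epoch is ended by rule (b), then $L(E_i)\le C(E_i)$.

Now consider $E_1$. Let $I_1$ be the part of its epoch before $u$. The epoch lies in one top block; let $I_0$ be the part of that block before the epoch. By (2) and two applications of (8),
$$C(I_0)+C(I_1\cup E_1)\le C(I_0\cup I_1\cup E_1)\le C(I_0)+C(I_1)+C(E_1)+2(JK+\Lambda).$$
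Either $I_1$ is empty or rule (b) did not apply at its end, so $L(I_1)\ge C(I_1)$. Applying (A) to $I_1\cup E_1$ now gives
$$L(E_1)\le C(E_1)+R+2(JK+\Lambda).$$

Next we count the restarts of type (a) between two trials of $V$. Each block of $\mathcal S\cup\mathcal T$ causes at most two. At most two selected blocks and two top blocks meet $V$ without being contained in it, and each causes at most one. Allowing also for $E_1$ and $E_q$, we obtain
$$L(V)\le\sum_{i=1}^qC(E_i)+R\,\big(2|\mathcal S|+2|\mathcal T|+6\big)+2(JK+\Lambda).$$

The blocks of $\mathcal S$ are disjoint, and each is a union of epochs. Use (2) inside these blocks and $C(E_i)\le L^\theta(E_i)$ outside them. This gives
$$\sum_iC(E_i)\le L^\theta(V)-\sum_{B\in\mathcal S}g_B,$$
and the choice of $\theta$ completes the proof. □

The next lemma is the core of the argument. The number of restarts may be a power of $T$, but their net cost has an exponential upper tail on the scale $R$.

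**Lemma 5.** *If the data are fixed in advance, then $\mathbf E\exp(X_V/(21R))\le3$.*

**Proof.** Put $\mu=1/(21R)$, so that $e^{2\mu R}\le1.1$, and put $\phi_B=1-e^{-\mu g_B}$. The blocks and the numbers $\phi_B$ are not random.

We define random variables $U_B$ and $W_B$ by induction on the level. For a block of level $0$, let $U_B=1-p_0/5$. For other blocks, let $U_B$ be the product of $W_{B'}$ over the children. Set
$$W_B=\begin{cases}1.1\,(1-\phi_B)&\text{if $B$ is not a top block and its coin shows heads},\\ U_B&\text{if $B$ is not a top block and its coin shows tails},\\ 1.1\,U_B&\text{if $B$ is a top block}.\end{cases}$$
Let $\iota_B=0$ if $B$ is complete and $\iota_B=1$ otherwise. We claim that a block of level $j$ satisfies
$$\mathbf EU_B\le\begin{cases}1-p_j/5&\text{if $B$ is complete},\\1+3p_j/20&\text{otherwise},\end{cases}\tag{9}$$
and, when $j<J$,
$$\mathbf EW_B\le1+p_j\,(\iota_B/4-\phi_B).\tag{10}$$

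At level $0$, inequality (9) holds by definition. Suppose it holds at a level $j<J$. The coin of $B$ is independent of $U_B$, so
$$\mathbf EW_B\le1+p_j(1/10-\phi_B)+(1-p_j)(\mathbf EU_B-1).$$
If $B$ is complete, the last term is at most $-p_j/10$, because $p_j\le1/2$. Otherwise it is at most $3p_j/20$. This proves (10) at level $j$.

Now suppose that (10) holds at level $j-1$, and let $B$ have level $j\le J$. The variables $W_{B'}$ of its children are independent, and at most one child is incomplete. Hence
$$\mathbf EU_B\le\exp\Big(\frac{p_j}2\Big(\frac14-\sum_{B'}\phi_{B'}\Big)\Big).$$
This is always at most $e^{p_j/8}\le1+3p_j/20$. If $B$ is complete, Lemma 3 gives
$$\sum_{B'}\phi_{B'}\ge1-\prod_{B'}(1-\phi_{B'})\ge1-e^{-30/21}>\frac34.$$
In that case $\mathbf EU_B\le e^{-p_j/4}\le1-p_j/5$. This proves (9) at level $j$ and completes the induction.

For top blocks, (9) gives $\mathbf EW_B\le0.88$ if $B$ is complete and $\mathbf EW_B\le1.265$ otherwise.

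Condition on the coins of all blocks not contained in $V$. Call a block *maximal* if it is contained in $V$ and has no parent contained in $V$. Let $\mathcal M$ be the set of maximal blocks none of whose ancestors shows heads. This set is now fixed. The variables $W_B$, $B\in\mathcal M$, are independent and unaffected by the conditioning. Expanding their definitions and using $p_0\le1/T$, we get
$$\prod_{B\in\mathcal M}W_B\ \ge\ 1.1^{|\mathcal S|+|\mathcal T|}\,e^{-\mu\sum_{B\in\mathcal S}g_B}\,(1-p_0/5)^T\ \ge\ \tfrac45\,e^{\mu X_V}.$$

An incomplete maximal block below the top level is the last child of its parent. That parent is not contained in $V$, so it contains both $u-1$ and $u$. Hence there is at most one such block on each level. There is also at most one incomplete top block. All complete blocks have $\mathbf EW_B\le1$. Therefore
$$\mathbf Ee^{\mu X_V}\le\tfrac54\cdot1.265\prod_{j<J}(1+p_j/4)\le\tfrac54\cdot1.265\,e^{1/4}<3.\qquad□$$

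**Proof of Theorem 1.** There are at most $T^2$ intervals, so Lemma 5 gives
$$\mathbf E\exp\big(\max_VX_V/(21R)\big)\le3T^2.$$
Apply Markov's inequality for the first statement and Jensen's inequality for the second. Then use Lemma 4 with $K=30R+\Lambda$. □

**Proof of the corollaries.** For Corollary 1, condition (A) was checked in Section 4. In case (ii) every expert in $\Theta_0$ gives every class probability at least $e^{-2D}/d$, which yields (B).

For Corollary 2, predict the expectation over the coins of the prediction of Algorithm 1. This expectation depends only on the data seen so far. Apply Theorem 1 to the realised data, and then Jensen's inequality on each trial. □

**Proof of Proposition 1.** Restart track $i$ every $b^i$ trials, for $i=1,\dots,k$. Fix a sequence of experts with at most $m$ switches. The periods of track $k$ divide the game into at most $mb+1$ pieces. For $i=k,\dots,2$ in turn, divide each period of track $i$ that has a switch inside it into periods of track $i-1$.

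This gives $q\le kmb+1$ pieces. At most $m$ of them contain a switch, and these have length at most $b$. Follow on each piece the track of which it is a period. By (A) and (B), the regret of this sequence of tracks is at most $qR+mb\Lambda$.

The learner applies Fixed Share to the tracks. That is, it runs AA over sequences of tracks, under the prior that starts uniformly and redraws the track uniformly with probability $1/T$ on each trial. The sequence above has prior probability at least $(kT)^{-q}/e$, and Lemma 1 gives the result. □

## 7. Proof of Lower Bounds

Both proofs use outcomes inside the simplex. Unused trials at the end of the game are filled with $x_t=0$ and $y_t=1/2$, on which all losses vanish.

### 7.1. Deterministic Accountants

**Proof of Theorem 3.** Let $r=\lceil2\log_2T\rceil$, and let $H$ be the integer part in (4). We may assume $H\ge1$. Put $M=30Hr$ for the ternary prior and $M=50H(Hr)^k$ for the Gaussian prior.

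Nature uses the following recursive procedure. Phase(0) contains no trials and returns at once.

```
Phase(j), starting on trial s:
    1. play M neutral trials with signal e_j
    2. repeat H times:
           run Phase(j-1) r times
           on the next trial t announce the signal e_j
           if at least j tracks have w_{s,t} < 1/2
               make trial t neutral and return
           else
               make trial t a probe
    3. declare a win, which also terminates all enclosing phases
```

A *round* is a call of Phase($k+1$). There are only $k$ tracks, so this call cannot return, and every round ends with a win at some level.

The maximal length $T_j$ of Phase($j$) satisfies $T_j\le M+H(rT_{j-1}+1)$. Since $Hr\ge2$ and $M\ge H$, the length of a round is at most
$$4M(Hr)^k\le120(Hr)^\kappa\le T/m.$$
In the same way, a round contains at most $2H(Hr)^k$ probes. Nature plays $\lceil m/2\rceil$ rounds.

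*The learner gains little on expert $0$.* Consider a probe played on trial $t$ by a call of Phase($j$) that started on trial $s$. Let $Y$ be the set of tracks with $w_{s,t}<1/2$. Then $|Y|\le j-1$.

A track outside $Y$ has $\nu\ge M/2$, so (7) gives $\beta\le3H\nu/M$. By Lemma 2, it has $\Delta\le e^{-M/30}\le1/T$ for the ternary prior and $\Delta\le3H/M$ for the Gaussian prior.

If $j=1$, the set $Y$ is empty. If $j\ge2$, consider the $r$ calls of Phase($j-1$) just before trial $t$. Each of them returned, so during each of them at least $j-1$ tracks were discounted by a total factor below $1/2$. All such tracks belong to $Y$, and $|Y|\le j-1$. Hence every track of $Y$ was discounted in this way during every one of the $r$ calls.

These calls do not use the signal $e_j$. A track of $Y$ therefore has $\beta\le T2^{-r}\le1/T$, and Lemma 2 gives $\Delta\le c_0/T$ for either prior.

The learner's prediction is at most the largest prediction of a track. By (6), its gain on expert $0$ at a probe is at most $1/T$ for the ternary prior and $3H/M+c_0/T$ for the Gaussian prior. On other trials it gains nothing. In the Gaussian case, $2H(Hr)^k\cdot3H/M=0.12H$. So for both priors
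$$L([1,T])\ge L^0([1,T])-0.12H\lceil m/2\rceil-c_0.\tag{11}$$

*A switching sequence gains much more.* Suppose that a round is won in Phase($j$). During step 2 of the winning call, the signal $e_j$ occurs exactly $H$ times, always in a probe. On this interval, expert $e_j$ beats expert $0$ by at least $0.37H$, since the two agree on all other signals.

Follow the appropriate expert on each winning interval and expert $0$ elsewhere, staying with the last expert during the final filling trials. This takes $2\lceil m/2\rceil-1\le m$ switches. Together with (11), it gives
$$\operatorname{Reg}_m\ge0.25H\lceil m/2\rceil-c_0\ge mH/8-c_0.$$

Nature's moves depend only on the discount factors. For a deterministic accountant they can be computed before the game. □

### 7.2. Randomised Accountants

**Proof of Theorem 2.** We construct random data, independent of the accountant's coins, on which the bound holds on average. It then holds for some realisation of the data. Put
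$$h=\frac{n-1}{40}\ge2,\qquad H=\Big\lceil\frac{h\ln T}{20}\Big\rceil,\qquad Q=\lfloor T^{1/3}\rfloor,\qquad M=\lfloor T^{3/5}\rfloor.$$
The data consist of $Q$ independent cycles, each with three parts.

1. There are $M$ neutral trials with signal $e_1$.
2. There is a burst of probes with signal $e_1$. After each probe the burst continues with probability $1-1/h$, up to a maximal length of $H$.
3. For each $i=2,\dots,n$ there is one trial with signal $e_i$ and outcome $\sigma(1)$.

For large $T$, the total length is at most $Q(M+H+n)\le T$. The expert $\theta^*=(0,1,\dots,1)$ loses $\ln2$ on probes and nothing elsewhere. We first show that the learner essentially cannot beat it.

Say that an *alarm* occurs at the first probe of a cycle at which the first trial of that cycle has weight below $1/Q$. At a probe at which no alarm has yet occurred in the cycle, we have $\nu\ge M/Q\ge T^{1/4}$ for large $T$. Inequality (7) then gives $\beta\le\nu/10$. By Lemma 2 and (6), the learner gains at most $1/T$ on $\theta^*$ at such a probe.

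Conditionally on the history up to an alarm, the expected number of remaining probes in the burst, including the current one, is at most $h$. The learner gains at most $\ln2$ on each.

After an alarm, the earlier trials with signal $e_i$ have total weight at most $1$ for each $i\ge2$. On such a trial, the coordinate values $0$ and $-1$ each lose less than $\ln2$, and the value $1$ loses nothing. So when $e_i$ appears in part 3, the value $1$ has posterior probability at most $1/2$. The prediction then falls short of $\sigma(1)$ by at least
$$(\sigma(1)-1/2)/2>0.115.$$
By Pinsker's inequality, the loss on this trial exceeds $1/40$. The learner thus loses at least $h$ in part 3, which is more than its expected gain of $h\ln2$.

Summing over the cycles gives
$$\mathbf E\big[L([1,T])-L^{\theta^*}([1,T])\big]\ge-1.$$

A burst has length $H$ with probability
$$(1-1/h)^{H-1}\ge e^{-2(H-1)/h}\ge T^{-1/10}.$$
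The number of such bursts is binomial with mean at least $QT^{-1/10}$. For large $T$, it is therefore at least $m$ with probability at least $1/2$. On this event, switching to $(1,1,\dots,1)$ during $\lfloor m/2\rfloor$ of these bursts improves on $\theta^*$ by at least $0.37H\lfloor m/2\rfloor$. Hence
$$\mathbf E\operatorname{Reg}_m\ge0.18H\lfloor m/2\rfloor-1\ge c\,mn\ln T.\qquad□$$

## 8. Algorithm with Constant Overhead

In this section we prove Theorem 4. A *dyadic interval* is a set $[i2^l+1,(i+1)2^l]$ contained in $[1,T]$, where $i,l\ge0$ are integers. There are fewer than $2T$ of them. Put $\ell=\log_2(2T)$. Each trial lies in at most $\ell$ dyadic intervals, and every interval is a disjoint union of at most $2\ell$ of them.

**Algorithm 2.** Each dyadic interval is *drawn* on its first trial, independently, with probability $p=\varepsilon/\ell$. The game is divided into stages.

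1. At the beginning of a stage, start a *main copy* of the base algorithm.
2. When an interval is drawn, start an auxiliary copy. Run it until the interval or the stage ends.
3. Associate with each dyadic interval the strategy that follows its auxiliary copy while one is running, and follows the main copy otherwise. Predict by AA over these strategies and the main copy, starting from the uniform prior in each stage.
4. End the stage as soon as the learner's loss in it is at most the main copy's loss minus $R$.

The expected number of copies on a trial is at most $1+p\ell=1+\varepsilon$. All strategies currently following the main copy make the same prediction, so their weights can be pooled. Thus AA merges only as many predictions as there are running copies.

**Proof of Theorem 4.** Put $A=\eta^{-1}\ln(2T)$ and $F=2R+\Lambda'+A$. Fix $V=[u,v]$ and $\theta\in\Theta_0$. By Lemma 1, on every initial part of a stage the learner loses at most $A$ more than each strategy in step 3.

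By step 4 and (A), the regret to $\theta$ on a stage ended by step 4 is non-positive. On an initial part of any stage it is at most $R+A\le F$. It remains to treat the stage containing $u$. Let $\tau$ be its last trial in $V$.

Condition on the draws made before trial $u$. They determine when this stage started, and hence the losses its main copy would suffer if it were never stopped. For $I\subseteq V$, let $f(I)$ be the loss of this copy on $I$ minus $L^\theta(I)$. Just before $u$, the learner's lead over the main copy in this stage is less than $R$. Therefore
$$L([u,\tau])-L^\theta([u,\tau])\le f([u,\tau])+R+A\le f([u,\tau-1])+2F.\tag{12}$$

Call a dyadic interval $I\subseteq V$ *heavy* if $f(I)>F$. Single trials are not heavy. Let $z(I)$ be the number of heavy intervals contained in $I$. Every dyadic $I\subseteq V$ satisfies
$$f(I)\le F\,(1+z(I)).$$
This is immediate if $I$ is not heavy. If $I$ is heavy with halves $I_1$ and $I_2$, induction gives $f(I)\le F(2+z(I_1)+z(I_2))=F(1+z(I))$. Decomposing $[u,\tau-1]$ into dyadic intervals, we obtain
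$$f([u,\tau-1])\le F\,\big(2\ell+z([u,\tau-1])\big).\tag{13}$$

Suppose that a heavy interval $I\subseteq[u,\tau-1]$ had been drawn. By (A), its strategy would lead the main copy by more than $F-R\ge R+A$ at the end of $I$. The learner would then lead by more than $R$, and the stage would have ended before $\tau$. So no heavy interval in $[u,\tau-1]$ was drawn.

Order all heavy intervals by their right endpoints. Those contained in $[u,\tau-1]$ form an initial segment of this order. The draws of heavy intervals are independent of each other and of the conditioning. Hence $z([u,\tau-1])$ is at most the number of failures before the first success in independent trials with success probability $p$. Its mean is at most $1/p$.

Combining this with (12), (13) and the bounds for the other stages gives
$$\mathbf EL(V)-L^\theta(V)\le F\,(3+2\ell+\ell/\varepsilon)\le6F\ell/\varepsilon.$$
Taking the supremum over $\theta$ proves (5). The best partition of the game into at most $m+1$ intervals depends only on the data, so summing (5) over it bounds $\mathbf E\operatorname{Reg}_m$. □

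## 9. Conclusions

Discounting alone can track the best expert when the factors are random, the data do not react to them, and the experts' losses are bounded. For finite pools, the cost of a switch is of order $\ln N\cdot\ln T$, compared with $\ln N+\ln T$ for Fixed Share. When the factors are deterministic, or when nature can react to them, any fixed number of discounted mixtures has polynomial tracking regret in sufficiently high dimension.

Several questions remain open. For the Gaussian prior, we locate the deterministic exponent only between $1/(2k+1)$ and $1/(k+1)$, and we have not shown that the second logarithm in Corollary 1(ii) is necessary. Our lower bounds use outcomes inside the simplex, so they do not directly cover the logarithmic loss game. It would also be useful to have one algorithm that combines the single track and high-probability bound of Theorem 1 with the running time of Theorem 4.
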